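# Drift Analysis of Algorithms for the Repeated Projection of a Point onto a Linear Manifold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A projection is idempotent, but a computed projection need not be. We study how far a point drifts when a computed projection onto a linear manifold in $\mathbb R^n$ is applied $N$ times, in binary arithmetic of relative precision eps with unbounded exponents. With the modified Gram-Schmidt factorization, the two algorithms analyzed by Arioli and Laratta can drift by order $N\,\mathrm{eps}$, and can diverge to infinity even when the equations are exactly orthogonal. The correctly rounded projection has relative drift at most $\min\{N^{1/2}\mathrm{eps},\,C_n\mathrm{eps}^{1/2}\}$. Both terms are sharp in order, and $C_n$ must grow with $n$. A practical algorithm which rounds toward its input satisfies a bound of the same form with absolute constants. This last result assumes double length scalar products, a roughly orthogonal computed basis, an initial residual at roundoff level, and $N$ at most of order $\mathrm{eps}^{-2}/(n^2m)$ for $m$ equations.

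## 1. INTRODUCTION

Let $A$ be a real $n\times m$ matrix of rank $m$, and let $x^*=\Pi p$ be the point of the manifold

$$A^Tx=b \tag{1.1}$$

nearest to a given point $p$. Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm which it induces.

Arioli and Laratta [1] bound the rounding errors of two algorithms for computing $\Pi p$, one of which generalizes a method of Huang [2]. Their bounds improve as $\|x^*-p\|$ decreases, which invites us to apply the algorithm again to its own output. In exact arithmetic this changes nothing, since $\Pi\Pi=\Pi$. In floating point arithmetic it produces a sequence

$$x_0=p,\qquad x_{k+1}=\Phi(x_k), \tag{1.2}$$

where $\Phi$ is the computed projection. Later steps can correct an error normal to the manifold, but nothing pulls a point back along it. How far can the sequence (1.2) travel?

The closest earlier work is that of Higham and Knight [3]. For stationary iterations on singular systems they show that the null space component of the error can grow linearly with $N$. Growth like $N^{1/2}$ is familiar from probabilistic models of roundoff [4]. The benefit of a second orthogonalization is analyzed in [5], and the attainable accuracy of Kaczmarz's method in [6]. For the repeated addition and subtraction of one number, Reiser and Knuth [7] show that rounding to even prevents drift. We know of no deterministic bound for (1.2) which is sublinear in $N$.

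The answer depends on how the update is rounded.

* With modified Gram-Schmidt, the algorithms of [1] attain the linear rate already for $n=5$, $m=2$. For a fixed matrix of condition number one, they can replace every component by the next larger floating point number at every application (Theorems 5.1 and 5.2).
* The correctly rounded projection always has relative drift at most $N^{1/2}\mathrm{eps}$. For fixed $n\ge2$, its worst relative drift over all $N$ has exact order $\mathrm{eps}^{1/2}$ as $\mathrm{eps}\to0$. Thus it can lose half of the digits, and asymptotically no more (Theorems 5.3 and 6.1).
* Adding the corrections of [1] together before the update gives the $N^{1/2}$ law for a practical algorithm. Rounding that update toward the input also gives the $\mathrm{eps}^{1/2}$ bound, with an absolute constant. Both results hold for a limited range of $N$ and a roughly orthogonal computed basis (Theorem 5.4).

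Sections 2 and 3 describe the arithmetic and the algorithms. Section 4 contains the lemmas on correct rounding, Section 5 the drift analysis, and Section 6 the example which shows that the upper bounds are sharp.

## 2. FLOATING POINT NUMBERS

Let $F$ be the set of binary floating point numbers with $t\ge16$ digits and unbounded exponent, and let $\mathrm{eps}=2^{-t}$. Rounding to nearest, with any fixed rule for ties, is denoted by $\mathrm{rn}$ and acts on vectors componentwise. We have

$$|\mathrm{rn}(\xi)-\xi|\le \mathrm{eps}\,\min\{|\xi|,|\mathrm{rn}(\xi)|\}. \tag{2.1}$$

As in [1], scalar products are accumulated with at least $2t$ digits and then rounded.

The successor of a nonzero $s\in F$ is written $s^+$, and the interval $[s,s^+]$ is called a *gap*. Its length $\ell$ satisfies

$$\mathrm{eps}\,|\xi|\le \ell\le 2\,\mathrm{eps}\,|\xi|\qquad\text{for all }\xi\in[s,s^+]. \tag{2.2}$$

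For $\alpha<\beta$ in $F$, let $G(\alpha,\beta)$ be the sum of the squared lengths of the gaps contained in $[\alpha,\beta]$.

**LEMMA 2.1.** *If $M=\max\{|\alpha|,|\beta|\}$, then*

$$G(\alpha,\beta)\ge \frac{\mathrm{eps}}4\,\max\{(\beta-\alpha)^2,\;M(\beta-\alpha)\}.$$

*Proof.* By (2.2), $G(\alpha,\beta)\ge\mathrm{eps}\int_\alpha^\beta|\xi|\,d\xi$. If $\alpha\le0\le\beta$, the integral is $(\alpha^2+\beta^2)/2\ge(\beta-\alpha)^2/4$, and $M\le\beta-\alpha$. Otherwise it is $(|\alpha|+|\beta|)(\beta-\alpha)/2$, and $\beta-\alpha\le M\le|\alpha|+|\beta|$. ∎

## 3. THE ALGORITHMS

An orthogonal factorization of $A$, computed once, replaces (1.1) by equations $\bar q_i^Tx=\bar d_i$, $i=1,\dots,m$. The algorithms of [1] map $x$ to $z^{(m)}$, where $z^{(0)}=x$ and

$$z^{(i)}=\mathrm{fl}\left\{z^{(i-1)}-\frac{\bar q_i^Tw-\bar d_i}{\bar q_i^T\bar q_i}\,\bar q_i\right\},\qquad i=1,\dots,m. \tag{3.1}$$

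Here fl denotes floating point evaluation. *Algorithm I* takes $w=x$, and *Algorithm II* takes $w=z^{(i-1)}$. They are formulas (3.4) and (3.6) of [1]. For the Householder and Givens factorizations the division is omitted.

The *correctly rounded projection* is the map $\Phi(x)=\mathrm{rn}(\Pi x)$. For a single application no algorithm can be more accurate.

To define two further algorithms, let $Q^Tx=d$ denote the computed equations. In the modified Gram-Schmidt case we scale them, for the analysis only, so that $Q$ has unit columns. Put

$$E=Q^TQ-I,\qquad r(x)=Q^Tx-d,\qquad c(x)=Q\,r(x).$$

Thus $c(x)$ is the sum of the $m$ exact corrections of Algorithm I. Let $\bar c(x)$ be its computed value.

* *Algorithm III* returns $\mathrm{rn}(x-\bar c(x))$.
* *Algorithm IV* rounds $x-\bar c(x)$ toward $x$. Its $j$th component is the element of $F$ between $x_j$ and $x_j-\bar c_j$ which is closest to the latter.

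Algorithm IV needs only a directed rounding in each final subtraction, which at most doubles the bound on the error of that subtraction. Both algorithms cost $O(nm)$ operations per application, as do I and II.

For Algorithms III and IV we assume that, for some $\gamma\ge1$,

$$\|E\|\le\tfrac12,\qquad \|\bar c(x)-c(x)\|\le\gamma\,\mathrm{eps}\,\bigl(\|r(x)\|+\mathrm{eps}\,\|x\|\bigr). \tag{3.2}$$

Suppose that $n\,\mathrm{eps}\le1$ and that $\bar d_i$ is included in the double length accumulation of the $i$th residual. The usual bounds for scalar products [10] then give the second inequality with $\gamma=O(nm^{1/2})$.

## 4. BASIC RESULTS FOR THE DRIFT ANALYSIS

In this section (1.2) is generated by the correctly rounded projection. Put

$$y_k=\Pi x_k,\qquad v_k=x_k-y_k,\qquad \sigma_k=\|y_k-y_{k-1}\|.$$

Then $y_0=x^*$ and $x_{k+1}=\mathrm{rn}(y_k)$, and every $v_k$ is orthogonal to every difference $y_i-y_j$. Let $\varphi_k=\|v_k\|^2$ for $k\ge1$, and let

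$$\varphi_0=\|x_1-x^*\|^2\le\mathrm{eps}^2\|x^*\|^2. \tag{4.1}$$

The first lemma is the standard inequality for alternating projections, applied to the manifold and the set $F^n$.

**LEMMA 4.1.** *For $k\ge1$ we have $\varphi_k+\sigma_k^2\le\varphi_{k-1}$.*

*Proof.* By orthogonality, $\varphi_k+\sigma_k^2=\|x_k-y_{k-1}\|^2$. For $k=1$ this is $\varphi_0$. For $k\ge2$ it is at most $\|x_{k-1}-y_{k-1}\|^2$, because $x_k$ is a point of $F^n$ nearest to $y_{k-1}$. ∎

Square summability of the $\sigma_k$ does not bound the distance traveled. We must also show that a component cannot cross a gap without a proportionate decrease of $\varphi_k$.

A *segment* is a set of indices $(f,g]=\{f+1,\dots,g\}$ with $0\le f\le g$. Put

$$\eta(f,g)=(\varphi_f-\varphi_g)^{1/2},\qquad\text{so that}\qquad\sum_{k\in(f,g]}\sigma_k^2\le\eta(f,g)^2.$$

Component $j$ is *idle* on a segment if $x_{k,j}$ is constant there, and *active* otherwise. An active component is *wide* if some element of $F$ lies strictly between its least and greatest values on the segment. Otherwise it is *narrow*, and it takes just two adjacent values.

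Define

$$\Gamma_0=1,\qquad \Gamma_\nu=25\,\nu^{1/2}\,2^{2^\nu}\,\Gamma_{\nu-1},$$

and consider the following statement.

> $S(\nu)$: If at most $\nu$ components are active on $(f,g]$ and component $i$ is idle, then $|y_{g,i}-y_{f,i}|\le\Gamma_\nu\,\eta(f,g)$.

**LEMMA 4.2.** *Assume $S(\nu-1)$, and let at most $\nu$ components be active on $(f,g]$. Let component $j$ be wide, with least value $\alpha$ and greatest value $\beta$, and let $M=\max\{|\alpha|,|\beta|\}$. Then*

$$\mathrm{eps}\,\max\{(\beta-\alpha)^2,\;M(\beta-\alpha)\}\le64\,\Gamma_{\nu-1}^2\,\eta(f,g)^2. \tag{4.2}$$

*Proof.* Divide $(f,g]$ into the maximal segments $(f_{l-1},f_l]$, $l=1,\dots,L$, on which $j$ is idle. At most $\nu-1$ components are active on each of them. Put $\zeta_l=y_{f_l,j}$ for $l=0,\dots,L-1$. By $S(\nu-1)$,

$$\sum_{l=1}^{L-1}(\zeta_l-\zeta_{l-1})^2\le\Gamma_{\nu-1}^2\,\eta(f,g)^2. \tag{4.3}$$

The numbers $\mathrm{rn}(\zeta_l)$ are the successive values of component $j$. They include $\alpha$ and $\beta$, and consecutive ones are different.

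For a nonzero $s\in F$ with $\alpha<s<\beta$, let $I_s$ be the interval of numbers which round to $s$. The sequence $\zeta_l$ has terms on both sides of $I_s$, and it never has two consecutive terms in $I_s$. It therefore crosses $I_s$ in one or two steps, one of which covers at least half of $I_s$. Assign $s$ to that step.

The intervals $I_s$ are disjoint. Hence the length of a step is at least $\frac12\sum|I_s|$, and its square is at least $\frac14\sum|I_s|^2$, where the sums run over the $s$ assigned to it. By (4.3), the sum of all the $|I_s|^2$ is at most $4\Gamma_{\nu-1}^2\eta(f,g)^2$.

If the gaps adjacent to $s$ have lengths $\ell$ and $\ell'$, then $4|I_s|^2=(\ell+\ell')^2\ge\ell^2+\ell'^2$. Since $j$ is wide, every gap in $[\alpha,\beta]$ has an endpoint strictly between $\alpha$ and $\beta$. Thus $G(\alpha,\beta)\le16\Gamma_{\nu-1}^2\eta(f,g)^2$, and Lemma 2.1 gives (4.2). ∎

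The next proof compares the iterates with the one reached by the shortest step. This device comes from Sakai's work on products of projections [8]. For products of projections onto finitely many subspaces, the displacement is bounded in terms of the decrease of the squared norm in [9]. The additional difficulty here is that a narrow component may jump back and forth at almost no cost.

**LEMMA 4.3.** *The statement $S(\nu)$ holds for every $\nu\ge0$.*

*Proof.* If $\nu=0$ and $g>f$, then $y_{f+1}=\dots=y_g$, so that $|y_{g,i}-y_{f,i}|\le\sigma_{f+1}\le\eta(f,g)$.

Let $\nu\ge1$ and assume $S(\nu-1)$. Fix $(f,g]$ and $i$ as in $S(\nu)$, and write $\eta=\eta(f,g)$ and $\Gamma=\Gamma_{\nu-1}$. The words wide and narrow will always refer to $(f,g]$. The *pattern* of an index $k\in(f,g]$ is the list of the narrow components of $x_k$. There are at most $2^\nu$ patterns.

Consider a nonempty segment $(f',g']\subset(f,g]$, and let $l$ minimize $\sigma_l$ on it. We claim that every $k\in(f',g']$ with the same pattern as $l$ satisfies

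$$|y_{k,i}-y_{l,i}|\le12\,\nu^{1/2}\Gamma\eta. \tag{4.4}$$

By orthogonality,

$$\|v_k-v_l\|^2=\varphi_k-\varphi_l-2v_l^T(x_k-x_l).$$

Split $v_l=(x_l-y_{l-1})+(y_{l-1}-y_l)$. The vectors $x_k$ and $x_l$ differ only in wide components. Hence (2.1) and Lemma 4.2 give

$$|(x_l-y_{l-1})^T(x_k-x_l)|\le\sum_{j\text{ wide}}\mathrm{eps}\,|x_{l,j}|\,|x_{k,j}-x_{l,j}|\le64\,\nu\,\Gamma^2\eta^2.$$

Orthogonality and the choice of $l$ give

$$|(y_{l-1}-y_l)^T(x_k-x_l)|=|(y_{l-1}-y_l)^T(y_k-y_l)|\le\sigma_l\sum_{j\in(f',g']}\sigma_j\le\eta^2.$$

Since $|\varphi_k-\varphi_l|\le\eta^2$, we obtain $\|v_k-v_l\|^2\le131\,\nu\Gamma^2\eta^2$. Component $i$ is idle, so $y_{k,i}-y_{l,i}=v_{l,i}-v_{k,i}$. This proves (4.4).

Now let $B_\mu$ be the largest value of $|y_{g',i}-y_{f',i}|$ over the segments $(f',g']\subset(f,g]$ which contain at most $\mu$ patterns. Then $B_0=0$. In such a segment, if nonempty, choose $l$ as above. Let $k'$ and $k''$ be the first and last indices of the segment with the pattern of $l$. By (4.4),

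$$|y_{k'',i}-y_{k'-1,i}|\le\sigma_{k'}+24\,\nu^{1/2}\Gamma\eta\le25\,\nu^{1/2}\Gamma\eta.$$

The remaining segments $(f',k'-1]$ and $(k'',g']$ contain at most $\mu-1$ patterns each. Therefore

$$B_\mu\le2B_{\mu-1}+25\,\nu^{1/2}\Gamma\eta,$$

and so $B_\mu\le25\cdot2^\mu\nu^{1/2}\Gamma\eta$. Taking $\mu=2^\nu$ proves $S(\nu)$. ∎

## 5. DRIFT ANALYSIS

### (a) Algorithms I and II

We use the modified Gram-Schmidt factorization with unit diagonal, as in [1]. In both examples below the columns $a_i$ of $A$ are exactly orthogonal, and their scalar products are computed without error. Hence $\bar q_i=a_i$ and $\bar d=b$.

The numerators and denominators in (3.1) will also be exact. Each component of the increment added to $z^{(i-1)}$ therefore has relative error at most $3\,\mathrm{eps}$. This is too small to affect any of the comparisons in the proofs.

**THEOREM 5.1.** *Let $h=2\,\mathrm{eps}$ and*

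$$A^T=\begin{bmatrix}2&-1&-1&6&-6\\4&-2&-2&-1&1\end{bmatrix},\qquad b=\begin{bmatrix}32h\\h\end{bmatrix},\qquad p=(\tfrac54+h,\tfrac54,\tfrac54,12,12)^T.$$

*For both Algorithms I and II, and every even $N\le1/(2\,\mathrm{eps})$,*

$$x_N=p+N\,\mathrm{eps}\,(1,1,1,0,0)^T,\qquad \|x_N-x^*\|\ge\tfrac1{10}N\,\mathrm{eps}\,\|x^*\|.$$

*Proof.* The columns are orthogonal, with squared norms 78 and 26. For $s\in F\cap[\frac54,\frac74]$ and a small integer $\rho$, write

$$[s,\rho]=(s+\rho h,s,s,12,12)^T.$$

The gaps near the first three components have length $h$, and those near 12 have length $8h$. We have $A^T[s,\rho]=(2\rho h,4\rho h)^T$. These products are exact, because all partial sums are multiples of $h$ of magnitude less than $2^8$.

When $w=[s,\rho]$ in (3.1), the increments of the two steps are

$$\frac{32-2\rho}{78}\,h\,a_1\qquad\text{and}\qquad\frac{1-4\rho}{26}\,h\,a_2.$$

For $\rho=0,1,2$ the first coefficient lies in $[\frac{28}{78},\frac{32}{78}]$, so after rounding the first step adds $(h,0,0,0,0)^T$. For $\rho=1$ the second increment has components of magnitude at most $6h/13$, and the second step changes nothing. For $\rho=2$ it equals $\frac h{13}(-14,7,7,\frac72,-\frac72)^T$, and the second step adds $(-h,h,h,0,0)^T$.

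Two applications therefore act as follows:

$$\text{I:}\quad[s,1]\to[s,2]\to[s+h,1],\qquad\qquad\text{II:}\quad[s,1]\to[s+h,0]\to[s+h,1].$$

This gives the formula for $x_N$. The vector $x_N-p$ is parallel to the manifold and $p-x^*$ is normal to it, so $\|x_N-x^*\|\ge3^{1/2}N\,\mathrm{eps}$. Finally, $\|p-x^*\|\le4h$ and $\|x^*\|\le17.2$. ∎

The drift need not stop when the exponent changes. Let $e$ be the vector of 256 ones, let $S$ be a Hadamard matrix of order 128, and put

$$W=\begin{bmatrix}0&S\\S&0\end{bmatrix},\qquad H=I-\frac{ee^T}{128},\qquad A=\begin{bmatrix}I+W/4\\I-W/4\\2H\end{bmatrix},\qquad b=0. \tag{5.1}$$

Since $W^TW=128I$ and $H$ is orthogonal, $A^TA=22I$. For positive $s\in F$, let $u$ be the sixth successor of $s$, and put

$$p(s)=(se^T,se^T,ue^T)^T.$$

**THEOREM 5.2.** *For the $768\times256$ matrix (5.1), every $t\ge16$ and every positive $s\in F$, both Algorithms I and II map $p(s)$ to $p(s^+)$. Hence the iterates double every $1/(2\,\mathrm{eps})$ applications, although the relative distance of $p(s)$ from the manifold is at most $6\,\mathrm{eps}$.*

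*Proof.* Let $h=s^+-s$, $h'=u^+-u$ and $D=u-s$. We prove by induction that step $i$ replaces the $i$th component of each of the three blocks by its successor, and changes nothing else.

The first two blocks of $w$ are equal, so the terms in $W$ cancel in $a_i^Tw$. The induction hypothesis gives

$$a_i^Tw=-2(D+\kappa h'),$$

where $\kappa=0$ for Algorithm I and $\kappa=(i-1)/128<2$ for Algorithm II. All partial sums are multiples of $h/64$. They have magnitude less than $2^{t+8}h$, because $\|a_i\|_1<2^7$, and so are exact in double length. The result is less than $2^{11}h/64$ in magnitude, and so belongs to $F$.

The increment is thus $\mu a_i$, with $\mu=(D+\kappa h')/11$. There are two cases:

1. $h'=h$. Then $D=6h$ and $\frac6{11}h\le\mu<\frac8{11}h$.
2. $h'=2h$. Then $6h\le D\le11h$ and $\frac6{11}h\le\mu<\frac{15}{11}h$. Here $(s,u]$ contains a power of two, so $s$ is not one.

In both cases

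$$\tfrac12h<\mu<\tfrac32h,\qquad \tfrac12h'<\tfrac{127}{64}\mu<\tfrac32h'.$$

The $i$th components of the three blocks receive the increments $\mu$, $\mu$ and $\frac{127}{64}\mu$. They therefore advance to their successors.

The other components of the first two blocks equal $s$ or $s^+$, and receive increments of magnitude at most $\mu/4$. In case 1 this is less than $h/4$, and the adjacent gaps have length at least $h/2$. In case 2 it is less than $h/2$, and the adjacent gaps have length at least $h$. The other components of the third block receive increments of magnitude $\mu/64<h/40$, and their adjacent gaps have length at least $h$. None of these components changes, which completes the induction.

Each interval $[2^j,2^{j+1})$ contains $1/(2\,\mathrm{eps})$ elements of $F$, which gives the doubling time. The distance of $p(s)$ from the manifold is $32D/22^{1/2}$. The last assertion follows from $D\le22\,\mathrm{eps}\,s$ and $\|p(s)\|\ge768^{1/2}s$. ∎

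With a bounded exponent range, this iteration ends in overflow.

### (b) The Correctly Rounded Projection

**THEOREM 5.3.** *Let $C_n=9n^{1/2}\Gamma_{n-1}$. For every linear manifold in $\mathbb R^n$, every $p$ and every $N\ge1$, the correctly rounded projection satisfies*

$$\|x_N-x^*\|\le\min\{N^{1/2}\mathrm{eps},\;C_n\,\mathrm{eps}^{1/2}\}\,\|x^*\|. \tag{5.2}$$

*Proof.* By orthogonality, the Cauchy-Schwarz inequality and Lemma 4.1,

$$\|x_N-x^*\|^2=\varphi_N+\|y_N-y_0\|^2\le\varphi_N+N\sum_{k=1}^N\sigma_k^2\le N\varphi_0.$$

With (4.1) this gives the first bound.

For the second, consider the segment $(0,N]$, for which $\eta(0,N)\le\mathrm{eps}\,\|x^*\|$. By Lemmas 4.2 and 4.3 with $\nu=n$, a wide component satisfies

$$|x_{N,j}-x_{1,j}|\le8\,\Gamma_{n-1}\,\mathrm{eps}^{1/2}\|x^*\|.$$

By (2.2), any other component satisfies $|x_{N,j}-x_{1,j}|\le2\,\mathrm{eps}\,|x_{1,j}|$. Hence

$$\|x_N-x^*\|\le8n^{1/2}\Gamma_{n-1}\mathrm{eps}^{1/2}\|x^*\|+2\,\mathrm{eps}\,\|x_1\|+\mathrm{eps}\,\|x^*\|.$$

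The last two terms together are less than $\mathrm{eps}^{1/2}\|x^*\|$. ∎

The constant is very large, since $\log_2C_n=2^n+O(n\log n)$. The second bound in (5.2) should therefore be read as a statement about fixed $n$ and $\mathrm{eps}\to0$.

### (c) Algorithms III and IV

**THEOREM 5.4.** *Assume (3.2). Let $x_0\in F^n$ and $\delta=\max\{\|r(x_0)\|,\;\mathrm{eps}\,\|x_0\|\}$. If $N\le[80(\|E\|+\gamma\,\mathrm{eps})]^{-1}$, then Algorithm III satisfies*

$$\|x_N-x_0\|\le4N^{1/2}\delta. \tag{5.3}$$

*If $N\le(8\gamma\,\mathrm{eps})^{-2}$, then Algorithm IV satisfies*

$$\|x_N-x_0\|\le6\min\{N^{1/2},\;\mathrm{eps}^{-1/2}\}\,\delta. \tag{5.4}$$

*If $\bar c(x)=c(x)$ for all $x$, then (5.4) holds for every $N$.*

*Proof.* Put $\psi_k=\|r(x_k)\|^2$, $\Delta_k=x_{k+1}-x_k$, $\bar c_k=\bar c(x_k)$ and $\varepsilon_k=\bar c_k-c(x_k)$. Then

$$\psi_{k+1}=\psi_k+2\bar c_k^T\Delta_k-2\varepsilon_k^T\Delta_k+\|Q^T\Delta_k\|^2. \tag{5.5}$$

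We prove the estimates by induction on $N$, together with the inequalities $\psi_N\le4\delta^2$ and $\mathrm{eps}\,\|x_N\|\le2\delta$. The latter hold for $N=0$. Assuming them for all $k<N$, we obtain from (3.2) that $\|\varepsilon_k\|\le4\gamma\,\mathrm{eps}\,\delta$.

For Algorithm III, rounding to nearest gives $\|\Delta_k+\bar c_k\|\le\|\bar c_k\|$. Hence

$$2\bar c_k^T\Delta_k\le-\|\Delta_k\|^2,\qquad \|\Delta_k\|\le2\|\bar c_k\|\le2\left(6^{1/2}+\tfrac1{20}\right)\delta\le5\delta.$$

Let $P$ be the orthogonal projector onto the null space of $Q^T$. Then

$$\|Q^T\Delta_k\|^2\le\|\Delta_k\|^2-\|P\Delta_k\|^2+\|E\|\,\|\Delta_k\|^2.$$

Substitution in (5.5) gives

$$\psi_{k+1}+\|P\Delta_k\|^2\le\psi_k+(40\gamma\,\mathrm{eps}+25\|E\|)\,\delta^2\le\psi_k+\frac{\delta^2}{2N}.$$

Summing, we find $\psi_N+\sum_{k<N}\|P\Delta_k\|^2\le\frac32\delta^2$. It follows that

$$\|P(x_N-x_0)\|^2\le\tfrac32N\delta^2,\qquad \|(I-P)(x_N-x_0)\|^2\le2\|r(x_N)-r(x_0)\|^2\le10\delta^2.$$

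This proves (5.3). Since $N\le1/\mathrm{eps}$, it also gives $\mathrm{eps}\,\|x_N\|\le2\delta$.

For Algorithm IV, each component of $\Delta_k$ lies between zero and the corresponding component of $-\bar c_k$. Hence $\bar c_k^T\Delta_k\le-\|\Delta_k\|^2$. We also have

$$\|Q^T\Delta_k\|^2\le\tfrac32\|\Delta_k\|^2,\qquad 2|\varepsilon_k^T\Delta_k|\le\tfrac14\|\Delta_k\|^2+4\|\varepsilon_k\|^2.$$

Now (5.5) gives

$$\psi_{k+1}+\tfrac14\|\Delta_k\|^2\le\psi_k+4\|\varepsilon_k\|^2\le\psi_k+\frac{\delta^2}{N}.$$

Thus $\psi_N\le2\delta^2$ and $\sum_{k<N}\|\Delta_k\|^2\le8\delta^2$. In particular, $\|x_N-x_0\|^2\le8N\delta^2$.

Every gap between $x_{0,j}$ and $x_{N,j}$ is crossed by some step of component $j$. The square of a step is at least the sum of the squared lengths of the gaps which it crosses. Lemma 2.1 therefore gives

$$\frac{\mathrm{eps}}4\,\|x_N-x_0\|^2\le\sum_{k<N}\|\Delta_k\|^2\le8\delta^2.$$

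This proves (5.4), and again $\mathrm{eps}\,\|x_N\|\le2\delta$. The restriction on $N$ served only to bound $\|\varepsilon_k\|^2$, which proves the last assertion. ∎

Any iterate may be taken as $x_0$ in this theorem. One application changes the residual from $r(x)$ to $-E\,r(x)$, apart from rounding errors. If $\|E\|+\gamma\,\mathrm{eps}$ is small, $\delta$ therefore soon falls to the order of $\mathrm{eps}\,\|x_0\|$. From then on (5.4) has the form of (5.2), with an absolute constant in place of $C_n$.

When $m=1$ and $\bar d_1$ is included in the accumulation, Algorithms I and II coincide with III, so that (5.3) applies to them as well.

## 6. SHARPNESS OF THE BOUNDS

In the following example one component is prevented by rounding from reaching the manifold. The residual which remains pushes a group of much smaller components along it.

**THEOREM 6.1.** *Let $\nu$ and $\omega$ be powers of two with*

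$$1\le\nu\le1/\mathrm{eps},\qquad 4\,\mathrm{eps}\le\omega\le(\mathrm{eps}/8)^{1/2},$$

*and let $N=3\nu\omega^2/\mathrm{eps}^2$. There are floating point data $A,b,p$, with $n=\nu+1$ and $m=\nu$, for which the correctly rounded projection satisfies*

$$\max_{1\le k\le N}\frac{\|x_k-x^*\|}{\|x^*\|}\ge\frac{\nu^{1/2}\omega}5\ge\frac{N^{1/2}\mathrm{eps}}9. \tag{6.1}$$

*For the largest admissible $\omega$, the left side is at least $(\nu\,\mathrm{eps})^{1/2}/29$.*

*Proof.* Let $\theta=\mathrm{eps}/\omega$, and let $h=2\,\mathrm{eps}\,\omega$, the length of the gaps in $[\omega,2\omega]$. The hypotheses give

$$\theta\le\tfrac14,\qquad 4h\le\theta\,\mathrm{eps}\le\omega/16.$$

Take the equations

$$\xi_0+\theta\xi_1=1+2\,\mathrm{eps},\qquad \xi_i-\xi_1=(i-1)h/\nu,\quad i=2,\dots,\nu.$$

Their solutions form the line

$$y(s)=\Bigl(1+\mathrm{eps}\,(2-s/\omega),\;s,\;s+h/\nu,\;\dots,\;s+(\nu-1)h/\nu\Bigr)^T,$$

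which has direction $w=(-\theta,1,\dots,1)^T$. For every $x$ and $s$,

$$\Pi x=y\!\left(s+\frac{w^T(x-y(s))}{\nu+\theta^2}\right). \tag{6.2}$$

Let $p=(1,\frac98\omega,\dots,\frac98\omega)^T$, and write $\Pi x_k=y(s_k)$. Formula (6.2) with $s=\frac98\omega$ gives $|s_0-\frac98\omega|\le\theta\,\mathrm{eps}$. Hence $\omega<s_0<\frac54\omega$, and $\|x^*\|\le\frac54$.

Suppose that $\omega<s_k\le\frac32\omega$. The first component of $y(s_k)$ lies in $[1+\mathrm{eps}/2,\,1+\mathrm{eps})$ and rounds to 1. It contributes at least $\theta\,\mathrm{eps}/2$ to $w^T(x_{k+1}-y(s_k))$.

The rounding errors of the other $\nu$ components lie in $[-h/2,h/2]$, and any two of them differ by a nonzero multiple of $h/\nu$. Their sum is therefore at least

$$\sum_{i=0}^{\nu-1}\left(-\frac h2+\frac{ih}\nu\right)=-\frac h2\ge-\frac{\theta\,\mathrm{eps}}8.$$

By (6.2),

$$s_{k+1}-s_k\ge\frac{3\,\theta\,\mathrm{eps}}{16\,\nu}=\frac{9\omega}{16N}.$$

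It follows that $s_k>\frac32\omega$ for some $k\le N$. For this $k$,

$$\|x_k-x^*\|\ge\|y(s_k)-y(s_0)\|\ge\nu^{1/2}\omega/4,$$

which proves (6.1). The largest admissible $\omega$ exceeds $(\mathrm{eps}/32)^{1/2}$, which gives the last assertion. ∎

The case $\nu=1$ shows that both terms of (5.2) are sharp in order, already for a line in the plane. Appending zero components extends the example to every $n\ge\nu+1$. Consequently, any constant which can replace $C_n$ for all precisions is at least $n^{1/2}/42$.

The case $\nu=1$ also shows that (5.4) is sharp in order. Apply Algorithm IV, with exact corrections, to $x=(1,\xi)^T$, where $\frac98\omega\le\xi\le\frac32\omega$. The increment is

$$\mathrm{eps}\,\frac{2-\xi/\omega}{1+\theta^2}\,(1,\theta)^T.$$

The first component remains 1, while $\xi$ increases by at least $\frac8{17}\theta\,\mathrm{eps}-h\ge\frac3{16}\theta\,\mathrm{eps}$. Starting from $x_0=p$, the second component therefore exceeds $\frac32\omega$ within $N$ applications. Since $\delta\le1.01\,\mathrm{eps}$, the drift is at least $N^{1/2}\delta/6$. For the largest admissible $\omega$ it is at least $\mathrm{eps}^{-1/2}\delta/18$.

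## 7. CONCLUSIONS

The accuracy of one application of a projection algorithm does not determine its behavior under repetition. Algorithms I and II round the iterate once per equation, and can diverge on a perfectly conditioned problem. With a single rounding to nearest the drift grows at most like $N^{1/2}$: always for the correctly rounded projection, and under the hypotheses of Theorem 5.4 for Algorithm III.

Correct rounding, although optimal for one application, is not optimal for many. For small eps, its worst relative drift is at least of order $(n\,\mathrm{eps})^{1/2}$. Rounding the exact projection toward the input keeps the drift of order $\mathrm{eps}^{1/2}$ in every dimension, once the residual is at roundoff level. Any of these iterations can of course be frozen by a tolerance test on the residual. The bounds above need no such test.

We have determined the exponent of eps in (5.2), but not the growth of the best constant $C_n$. Our results place it between a multiple of $n^{1/2}$ and a doubly exponential function of $n$.

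## REFERENCES

1. M. Arioli and A. Laratta, Error analysis of algorithms for computing the projection of a point onto a linear manifold, *Linear Algebra Appl.* 82:1–26 (1986).
2. H. Y. Huang, A direct method for the general solution of a system of linear equations, *J. Optim. Theory Appl.* 16:429–445 (1975).
3. N. J. Higham and P. A. Knight, Finite precision behavior of stationary iteration for solving singular systems, *Linear Algebra Appl.* 192:165–186 (1993).
4. N. J. Higham and T. Mary, A new approach to probabilistic rounding error analysis, *SIAM J. Sci. Comput.* 41:A2815–A2835 (2019).
5. L. Giraud, J. Langou, M. Rozložník, and J. van den Eshof, Rounding error analysis of the classical Gram-Schmidt orthogonalization process, *Numer. Math.* 101:87–100 (2005).
6. M. Dereziński, E. N. Epperly, D. Needell, and A. Xue, Numerical instabilities in the Kaczmarz method and stabilization by iterative refinement, arXiv:2605.17185 (2026).
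7. J. F. Reiser and D. E. Knuth, Evading the drift in floating-point addition, *Inform. Process. Lett.* 3:84–87 (1975).
8. M. Sakai, Strong convergence of infinite products of orthogonal projections in Hilbert space, *Appl. Anal.* 59:109–120 (1995).
9. B. Kirchheim, E. Kopecká, and S. Müller, Monotone curves, *Math. Ann.* 351:81–109 (2011).
10. J. H. Wilkinson, *The Algebraic Eigenvalue Problem*, Clarendon, Oxford, 1965.
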